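\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\rmd}{\textnormal{d}}
\newcommand{\rme}{\textnormal{e}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Zero}{\mathsf{Zero}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A spiking network that is Markovian exactly at rational input intensities,
and undecidability of the Markov property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For wide classes of models, delayed feedback is known to make the inter-spike intervals (ISIs) of a Poisson-driven neuron non-Markovian. Kravchuk and Vidybida remarked that such a fact seems as inaccessible to experiment as the irrationality of a number, and they derived it instead from complete knowledge of the mechanism.

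We determine what data and what knowledge of the mechanism can decide for finite networks of binding or leaky integrate-and-fire neurons, with integer delays, one-impulse lines and Poisson inputs of intensity $\lambda$. For any computable sequence of integer polynomials $Q_n$, we construct a network in which the stationary ISI stream of a designated neuron is a Markov chain of finite order if and only if $Q_n(\lambda)=0$ for all large $n$. In particular, one fixed network is Markovian exactly when $\lambda$ is rational, and no statistical test of its Markov property is consistent for all $\lambda$. For another fixed network, deciding the Markov property from an integer $\lambda$ is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. The networks are specially designed: they rely on exact delays, and their ISIs are multiples of a clock period.
\end{abstract}

\end{frontmatter}

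\section{Introduction}
\label{intro}

A recorded spike train shows only part of the state of a neural network. The excitation of the neurons and the impulses travelling along the axons stay hidden, and they can carry information from one inter-spike interval (ISI) to later ones. The usual measure of this memory is the Markov order of the ISI sequence. Sensory neurons are often non-renewal \cite{Lowen}. For some electrosensory afferents the order was estimated to be at least seven, and the data did not show whether it is finite \cite{RatnamNelson}.

For a single neuron with a delayed feedback line there is an exact answer. Kravchuk and Vidybida proved that the ISI stream of a Poisson-driven binding neuron has no finite Markov order, both for excitatory \cite{VK} and for inhibitory \cite{KV} feedback. Vidybida extended these results to classes of models that include the leaky integrate-and-fire neuron \cite{V15,V18}. In these papers the single neuron serves as the simplest example of a recurrent network, and the question behind them is when the activity in a network is Markovian.

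How could that question be settled? The discussion in \cite{KV} considers two ways. One is experiment. The authors suspect that it cannot establish non-Markovian behavior, just as it cannot establish that a number is irrational. The other is deduction from complete knowledge of the mechanism, which they liken to having unlimited data.

In this paper we show that, for networks, the comparison with irrationality holds literally. There is a fixed finite network, built of the neurons and lines of \cite{KV} and having integer delays, whose output is Markovian of finite order if and only if its input intensity is rational. So unlimited data cannot settle the question even when the wiring is known. We also show that complete knowledge does not settle it. No algorithm decides the Markov property from an exact description of the network and its input, even with the help of an oracle for the halting problem. Both facts follow from one theorem, which allows the set of Markovian intensities to be programmed.

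Let us mention the closest results. Bailey, and Morvai and Weiss \cite{MW}, proved that finite-order Markov chains cannot be recognized from data among all stationary ergodic binary processes. There the process that defeats a test is tailored to that test, whereas here one finite mechanism with one unknown parameter defeats all tests. Testing the rationality of a parameter was studied by Cover \cite{Cover}, and the topological obstruction we use is the one in \cite{DP}. For functions of finite Markov chains, the Markov property can be checked by linear algebra \cite{GL}. Baeumer and Kresin \cite{BK} recently proved that existence of a stationary regime is undecidable for Hawkes processes with inhibition. Our networks always have a stationary regime, and the undecidable question concerns its exact statistics.

Maass \cite{Maass} simulated Turing machines in noise-free spiking networks by performing arithmetic on firing phases, and we borrow his way of storing a real number as a phase relative to a pacemaker. In stochastic timed games, counters have been encoded by a player who chooses delays \cite{Akshay}. Neither device is available here. A net of binding neurons with integer parameters and one-impulse lines is a timed automaton, so it is decidable whether a given neuron can ever fire \cite{AD}. Our computation takes place instead in the probability distribution of the positions of the hidden impulses, where the contributions of all incorrect computations cancel exactly.

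\section{The object under consideration}

\subsection{Neuron models}
\label{sec:neurons}

We use two kinds of deterministic neurons. A \emph{relay} fires exactly when it receives an excitatory impulse. A \emph{gate} needs a coincidence of impulses. We say that a gate is \emph{reset} when it fires or receives an inhibitory impulse; this is the fast Cl-type inhibition of \cite{KV}. Simultaneous impulses are processed one at a time, the inhibitory ones first. From its first reset on, a gate must satisfy three conditions.
\begin{itemize}
\item[G1.] It fires only on receiving an excitatory impulse.
\item[G2.] It fires if this impulse comes at most 2 time units after another excitatory impulse received since the last reset.
\item[G3.] It does not fire if the excitatory impulses received since the last reset, including the present one, are pairwise at least 4 time units apart. In particular, one impulse is not enough.
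\end{itemize}

The binding neuron of \cite{KV} stores each excitatory impulse for a time $\tau$, fires when it holds $N_0$ of them, and is emptied by firing or by inhibition. It is a relay for $N_0=1$, and a gate for $N_0=2$, $\tau=3$.

Consider also a leaky integrate-and-fire neuron whose potential jumps by $1$ at each excitatory impulse, halves every 2 time units, and is reset to $0$. With a threshold below $1$ it is a relay. With threshold $1.4$ it is a gate, because the potential reaches at least $3/2$ in the situation of G2 and stays below $4/3$ in that of G3.

\subsection{Action of the lines and stimulation}
\label{sec:lines}

A \emph{network} is a finite set of relays and gates joined by excitatory and inhibitory lines. Each line has a positive integer delay. As in \cite{KV,V15}, a line conveys at most one impulse: a spike enters each outgoing line that is empty, and is ignored by the others. A line counts as empty at the moment it delivers its impulse.

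Some relays also receive independent Poisson streams of excitatory impulses, all of intensity $\lambda>0$. One neuron is designated as the \emph{output}, and $t_0,t_1,\ldots$ denote its successive ISIs.

\section{Statement of the problem}
\label{sec:problem}

We say that a network \emph{has a stationary regime} at intensity $\lambda$ if, for every initial state, its output almost surely fires infinitely often, and the law of $(t_n,t_{n+1},\ldots)$ converges in total variation to a limit that does not depend on the initial state. The limit is the law of a stationary sequence, which we call the \emph{ISI stream}.

\begin{definition}
The Markov order of a stationary sequence $\{t_j\}$ is the least $m\ge0$ such that, for all $k>m$, the conditional distributions satisfy
\[
P(t_k\mid t_{k-1},\ldots,t_0)=P(t_k\mid t_{k-1},\ldots,t_{k-m})
\]
almost surely. If there is no such $m$, the order is infinite. The sequence is called Markovian if its order is finite, and renewal if its order is $0$.
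\end{definition}

The problem is to tell from the network and $\lambda$, or from observations, whether the ISI stream is Markovian. Our main result is the following.

\begin{theorem}
\label{theo}
Let $Q_0,Q_1,\ldots$ be a computable sequence of polynomials in one variable with integer coefficients. From a program for this sequence one can effectively construct a network with three Poisson inputs, an integer $L$, and a computable sequence of integers $\ell_n>n$, with the following properties.

For any gates satisfying G1--G3 and every $\lambda>0$, the network has a stationary regime. Its ISI stream takes values in $\{L,2L,\ldots\}$ and has Markov order
\begin{equation}
\label{order}
\sup\{\ell_n : Q_n(\lambda)\ne0\},\qquad\text{where }\sup\emptyset=0 .
\end{equation}
In particular, the stream is Markovian if and only if $Q_n(\lambda)=0$ for all but finitely many $n$, and it is renewal if and only if $Q_n(\lambda)=0$ for all $n$.
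\end{theorem}

The consequences announced in the Introduction are derived in Section~\ref{sec:cases}.

\section{Main calculations}
\label{sec:main}

This section, together with the Appendix, proves Theorem~\ref{theo}.

\subsection{Proof outline}

An impulse circulating in a loop remembers the arrival time of one input impulse, and a gate can tell which of two impulses comes first. A network can therefore store a few random numbers and compare them with new ones. These are the only analog operations we need.

\begin{itemize}
\item \emph{Step 1.} We attach a sign to each random history. The signed density of two stored numbers can then hold an unbounded integer, which can be increased, decreased and tested for zero without error (Sections~\ref{sec:automata} and \ref{sec:counter}).
\item \emph{Step 2.} With such counters we design a random trial whose outcome is biased at move $k$ if and only if $k=\ell_n$ for some $n$ with $Q_n(\lambda)\ne0$ (Section~\ref{sec:trial}).
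\item \emph{Step 3.} By repeating the trial we obtain a stream of binary letters, whose Markov order is the index of the last biased move (Section~\ref{sec:letters}).
\item \emph{Step 4.} We build a network that displays these letters as the parities of the numbers $t_j/L$ (Section~\ref{sec:ISI} and the Appendix).
\end{itemize}

Representing signed weights by differences of probabilities is a classical device of automata theory \cite{Turakainen}. Obtaining exact factorial weights from comparisons of uniform variables goes back to von Neumann \cite{vN}.

\subsection{Comparison automata and trials}
\label{sec:automata}

A \emph{draw} is a pair $(u,b)$ of independent random variables, where $u$ is uniform on $(0,1)$ and
\begin{equation}
\label{draw}
P(b=0)=\frac1{1+\lambda},\qquad P(b=1)=\frac{\lambda}{1+\lambda}.
\end{equation}
A \emph{comparison automaton} has finitely many states and finitely many registers, each holding a number in $(0,1)$. It receives a sequence of independent draws. At each draw it learns $b$ and, for every register $r$, whether $u<r$. From this information and its state it determines its next state and the set of registers into which $u$ is written.

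The automaton can toss a fair coin, independent of the past: it writes one draw into a spare register and compares the next draw with it. We group the draws into \emph{moves}. Each move described below needs a bounded number of draws. By adding idle draws we make this number the same, say $J$, for all moves.

A \emph{trial} is a procedure run by such an automaton. In its first move it loads each register, other than the spare one, from a separate draw. It may stop at some move $\nu$, with an \emph{outcome} $\varepsilon\in\{-1,0,1\}$. To \emph{abort} means to stop with outcome $0$. The \emph{bias at move $k$} is
\begin{equation}
\label{bias}
\alpha_k=P(\nu=k,\ \varepsilon=1)-P(\nu=k,\ \varepsilon=-1).
\end{equation}
Each $\alpha_k$ is a polynomial in $\lambda/(1+\lambda)$, and $\sum_k|\alpha_k|\le1$.

Our trial keeps a sign $\sigma=\pm1$ as part of its state. Let $A$ be an event determined by the history so far, on which the trial has not aborted. The \emph{signed density} on $A$ of a tuple $\mathbf r$ of registers is the function $F$ such that
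\[
E[\sigma\,\mathbf 1_A\,\varphi(\mathbf r)]=\int F\varphi
\]
for all bounded measurable $\varphi$.

\subsection{A counter made of two registers}
\label{sec:counter}

Take two registers $r,r'$, and use the coordinates $x=r$, $y=1-r'$. Consider four operations. Each takes one draw and aborts the trial unless the stated requirement holds. Since $u$ is uniform and independent of the past, they transform a signed density $F(x,y)$ as shown:
\[
\begin{array}{lll}
V_x: & \text{require } u>r,\ \text{write $u$ into $r$}; & F\mapsto\int_0^xF(\xi,y)\,\rmd\xi,\\[3pt]
V_y: & \text{require } u<r',\ \text{write $u$ into $r'$};\quad & F\mapsto\int_0^yF(x,\eta)\,\rmd\eta,\\[3pt]
M_x: & \text{require } u<r; & F\mapsto xF,\\[3pt]
M_y: & \text{require } u>r'; & F\mapsto yF.
\end{array}
\]
Any other registers enter these formulas as parameters. We define three procedures.
\begin{itemize}
\item $\Inc$: Toss a coin. On heads perform $V_x$. On tails perform $V_y$ and reverse $\sigma$. Then perform $V_x$.
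\item $\Dec$: Toss a coin. On heads perform $V_y$ and $M_x$. On tails perform $M_y$ and $V_x$ and reverse $\sigma$. Then perform $V_y$ twice.
\item $\Zero$: Take a draw and abort unless $r<u<r'$. Then reload $r$ and $r'$ from two new draws.
\end{itemize}
On signed densities they act as the linear operators
\begin{gather*}
\Inc=\tfrac12V_x(V_x-V_y),\qquad \Dec=\tfrac12V_y^2(M_xV_y-V_xM_y),\\
\Zero\,F=\iint_{\xi,\eta>0,\ \xi+\eta<1}F(\xi,\eta)(1-\xi-\eta)\,\rmd\xi\,\rmd\eta ,
\end{gather*}
where the last expression is regarded as a constant function.

To compute with them, we denote polynomial densities by formal symbols,
\begin{equation}
\label{symbol}
p^iq^j\ \longleftrightarrow\ \frac{x^{i-1}}{(i-1)!}\,\frac{y^{j-1}}{(j-1)!},\qquad i,j\ge1,
\end{equation}
extended by linearity. For integers $a>n\ge0$ put
\begin{equation}
\label{Psi}
\Psi_{a,n}=(pq)^a\Big(\frac pq-1\Big)^n=p^aq^{a-n}(p-q)^n .
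\end{equation}
This density represents the counter value $n$; the index $a$ plays no role in the computation. Note that $\Psi_{a,0}$ is a positive function, and that $\Psi_{1,0}$ is the constant $1$, the density of two freshly loaded registers.

\begin{lemma}
\label{lem:counter}
For $a>n\ge0$,
\begin{align*}
\Inc\,\Psi_{a,n}&=\tfrac12\Psi_{a+1,n+1},\\
\Dec\,\Psi_{a,n}&=\begin{cases}n\,\Psi_{a+2,n-1},&n>0,\\0,&n=0,\end{cases}\\
\Zero\,\Psi_{a,n}&=\begin{cases}0,&n>0,\\ \Psi_{1,0}/(2a+1)!,&n=0.\end{cases}
\end{align*}
\end{lemma}

\noindent\emph{Proof.}
In the notation (\ref{symbol}), $V_x$ and $V_y$ are multiplication by $p$ and by $q$. The operator $M_x$ sends $p^iq^j$ to $i\,p^{i+1}q^j$, so $M_x=p^2\partial_p$. Likewise $M_y=q^2\partial_q$. With $\rho=p/q$ we obtain
\[
\Inc=\tfrac12\,pq\,(\rho-1),\qquad
\Dec=\tfrac12\,q^2\,pq\,(p\partial_p-q\partial_q).
\]
The first formula of the lemma follows at once. The derivation $p\partial_p-q\partial_q$ annihilates $pq$ and sends $\rho$ to $2\rho$. Since $q^2\rho=pq$, this gives the second formula.

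By Dirichlet's integral, $\Zero$ maps $p^iq^j$ to the constant $1/(i+j+1)!$, which depends only on the total degree. The polynomial (\ref{Psi}) is homogeneous of degree $2a$. Its image is therefore its value at $p=q=1$ divided by $(2a+1)!$. That value is $1$ for $n=0$, and $0$ otherwise.
\qed

\medskip
For example, $\Psi_{2,1}$ is the function $x^2/2-xy$. The operator $\Zero$ maps it to $1/120-1/120=0$, and $\Dec$ maps it to $x^3y^3/36$, which is $\Psi_{4,0}$.

\subsection{A trial with prescribed biases}
\label{sec:trial}

A \emph{counter machine} has finitely many counters with values in $\{0,1,\ldots\}$ and a finite list of instructions of four types:
\begin{itemize}
\item increase a given counter by one;
\item test a given counter: if it is zero, go to one instruction; otherwise decrease it by one and go to another;
\item print a given symbol;
\item halt.
\end{itemize}
Instructions of the first and third types name their successor. We use the universality of these machines \cite{Minsky} in the following form. From a program for a computable sequence of words $w_n$ one can construct a counter machine which, started with $n$ in its first counter and zero in the others, prints $w_n$ and halts with all counters zero.

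We take words in the symbols $+$, $-$, $\times$, read from left to right as the operations $v\mapsto v+1$, $v\mapsto v-1$, $v\mapsto\lambda v$. By Horner's scheme there is a computable sequence of words $w_n$ such that $w_n$ turns $v=0$ into $Q_n(\lambda)^2$, for every $\lambda$. Fix a machine that prints these words. Let $\ell_n$ be $n+2$ plus the number of instructions, including the halt, that it executes on input $n$.

\begin{lemma}
\label{lem:trial}
There is a trial, not depending on $\lambda$, whose biases are
\begin{equation}
\label{alphak}
\alpha_k=\sum_{n:\ \ell_n=k}c_n(\lambda)\,Q_n(\lambda)^2,
\end{equation}
where $c_n(\lambda)>0$ for all $n$ and all $\lambda>0$.
\end{lemma}

\noindent\emph{Proof.}
The trial has two registers for each counter. Its state includes the sign $\sigma$, a bit $\beta$, and the current instruction. In the first move it loads the registers and sets $\sigma=1$, $\beta=0$.

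Next it chooses an input. In each move of this stage it tosses a coin. On heads it applies $\Inc$ to the first counter and stays in this stage. On tails it passes to the first instruction of the machine.

From then on it handles one instruction per move, as follows.
\begin{itemize}
\item Increase: apply $\Inc$ to the counter.
\item Test: toss a coin. On heads apply $\Zero$ to the counter and take the zero branch. On tails apply $\Dec$ and take the other branch.
\item Print $+$: toss a coin. On heads do nothing. On tails abort if $\beta=1$, and set $\beta=1$ otherwise.
\item Print $-$: the same, but on tails also reverse $\sigma$.
\item Print $\times$: take a draw, and abort unless $b=\beta$.
\item Halt: stop with outcome $\varepsilon=\sigma\beta$.
\end{itemize}

Call a \emph{route} a list of results of the coins that choose the input and the branches of the tests. The coins inside $\Inc$, $\Dec$ and the print instructions are not part of the route. A route determines the procedure performed in each move. Fix a route and a move. Let $F_\beta$, for $\beta=0,1$, be the signed density of all counter registers after that move, on the event that the trial has followed the route, has not aborted, and has the bit $\beta$.

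Each coin of the route multiplies $(F_0,F_1)$ by $\frac12$. The counter procedures act on both components, in the two variables of the counter concerned. By (\ref{draw}), the three print instructions send $(F_0,F_1)$ to
\[
\tfrac12(F_0,\,F_1+F_0),\qquad \tfrac12(F_0,\,F_1-F_0),\qquad
\tfrac1{1+\lambda}(F_0,\,\lambda F_1),
\]
respectively. After the first move, $(F_0,F_1)=(1,0)$.

Suppose that the route chooses the input $n$. By induction and Lemma~\ref{lem:counter}, as long as the route agrees with the true run of the machine on $n$,
\begin{equation}
\label{invariant}
F_0=c\prod_j\Psi_{a_j,n_j}(x_j,y_j),\qquad F_1=vF_0 .
\end{equation}
Here $c>0$, the $n_j$ are the true counter values, $a_j>n_j$, and $v$ is the value of the word printed so far. At the first wrong branch, either $\Zero$ is applied with $n_j>0$ or $\Dec$ is applied with $n_j=0$. Both densities then vanish identically, and by linearity they remain zero.

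A route that reaches the halt instruction at move $k$ contributes $\int F_1$ to $\alpha_k$, and there are finitely many such routes. Only true runs can give a nonzero contribution. The true run on input $n$ halts at move $\ell_n$, with $v=Q_n(\lambda)^2$ and all $n_j=0$. Then $F_0$ is a positive function, and (\ref{alphak}) holds with $c_n(\lambda)=\int F_0$.
\qed

\subsection{The stream of letters}
\label{sec:letters}

Let $\mathcal A$ be the following comparison automaton. It runs the trial of Lemma~\ref{lem:trial}, and at the end of each move it emits a letter $z\in\{0,1\}$. If the trial stops in that move with outcome $\varepsilon=\pm1$, the letter is $(1+\varepsilon)/2$. In every other move, including those after the trial has stopped, the letter is a new fair coin. After each letter $0$, and only then, the automaton discards the present trial and starts a new one.

Put $A_k=\alpha_1+\dots+\alpha_k$ and $A_0=0$. By (\ref{bias}) and (\ref{alphak}), the $A_k$ are nondecreasing, $0\le A_k\le1$, and $A_1=0$.

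\begin{lemma}
\label{lem:letters}
Start $\mathcal A$ with a new trial, and let $z_0,z_1,\ldots$ be its letters. The law of $(z_n,z_{n+1},\ldots)$ converges in total variation to that of a stationary sequence of Markov order $\sup\{k:\alpha_k\ne0\}$. The stationary probability of each finite word is continuous in $\lambda$.
\end{lemma}

\noindent\emph{Proof.}
A new trial overwrites every register before using it. Hence the numbers of ones between successive zeros are independent copies of one variable $R$.

To find its law, imagine the trial continued regardless of the letters, and condition on its whole course. The first $k$ letters are all ones with probability $2^{-k}(1+\varepsilon)$ if $\nu\le k$, and with probability $2^{-k}$ otherwise. Therefore
\begin{equation}
\label{tail}
P(R\ge k)=2^{-k}(1+A_k).
\end{equation}
The number of ones since the last zero is thus a Markov chain on $\{0,1,\ldots\}$. It moves from $k-1$ to $k$ with probability
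\begin{equation}
\label{hazard}
h_k=\frac{1+A_k}{2(1+A_{k-1})}=\frac12+\frac{\alpha_k}{2(1+A_{k-1})},
\end{equation}
and to $0$ otherwise. The chain is irreducible, aperiodic because $h_1=\frac12$, and positive recurrent, with stationary weights proportional to (\ref{tail}). This gives the convergence. The weights (\ref{tail}) are continuous in $\lambda$ and bounded by $2^{1-k}$, and the $h_k$ are continuous. This gives the continuity.

In the stationary sequence, $h_k$ is the probability of the letter $1$ given any past that ends in a zero followed by $k-1$ ones. Each such ending has positive probability. The last $m$ letters determine $k$ when $k\le m$, and they are all ones when $k>m$. So the order is at most $m$ if and only if $h_k$ is constant for $k>m$. Since $\alpha_k\to0$, the constant can only be $\frac12$. By (\ref{hazard}), the condition is that $\alpha_k=0$ for all $k>m$.
\qed

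\subsection{The stream of ISIs}
\label{sec:ISI}

\begin{lemma}
\label{lem:network}
From $\mathcal A$ one can effectively construct a network with three Poisson inputs and an integer $L$, with the following property. For each $\lambda>0$ there are distributions $\mu_0$ on the even and $\mu_1$ on the odd positive integers, whose point masses are continuous in $\lambda$. For any gates satisfying G1--G3 and any initial state, there is an almost surely finite index $n_0$ such that, conditionally on $n_0$, the sequence $(t_{n_0+i})_{i\ge0}$ is distributed as $(LH_i)_{i\ge0}$. Here, given the letters $z_0,z_1,\ldots$ of $\mathcal A$ started with a new trial, the $H_i$ are independent and $H_i$ has law $\mu_{z_i}$.
\end{lemma}

The proof is given in the Appendix.

By Lemmas~\ref{lem:letters} and \ref{lem:network}, the network has a stationary regime. Its ISI stream is obtained from the stationary letters by choosing each $t_i/L$ independently according to $\mu_{z_i}$. The letter $z_i$ is recovered from $t_i$ as the parity of $t_i/L$. Hence, if $H$ has parity $z$, then for any $j\le k$,
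\[
P(t_k=LH\mid t_{k-1},\ldots,t_j)=\mu_z(H)\,P(z_k=z\mid z_{k-1},\ldots,z_j).
\]
It follows that the ISIs and the letters have the same Markov order, namely $\sup\{k:\alpha_k\ne0\}$. All terms in (\ref{alphak}) are nonnegative, so this number equals (\ref{order}). Since $\ell_n>n$, it is finite exactly when only finitely many $Q_n(\lambda)$ are nonzero, and it is zero exactly when none is. This proves Theorem~\ref{theo}.
\qed

\section{Particular cases}
\label{sec:cases}

We now make three choices of the polynomials $Q_n$. All networks in this section are those of Theorem~\ref{theo}, so they have a stationary regime at every intensity.

\subsection{Rational and irrational intensities}

\begin{corollary}
\label{cor:rational}
There is a network whose ISI stream is Markovian if and only if $\lambda$ is rational.
\end{corollary}

\noindent\emph{Proof.}
Enumerate the positive rationals effectively as $r_k=e_k/f_k$, $k\ge0$, with positive integers $e_k,f_k$. Take $Q_n(\lambda)=\prod_{k\le n}(f_k\lambda-e_k)$. If $\lambda=r_k$, then $Q_n(\lambda)=0$ for $n\ge k$. If $\lambda$ is irrational, no $Q_n(\lambda)$ vanishes.
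\qed

\medskip
By a \emph{test} we mean any sequence of functions $\varphi_n(t_0,\ldots,t_n)\in[0,1]$, which give the probability of answering ``Markovian''. The functions need not be computable, and they may be chosen with full knowledge of the network.

\begin{corollary}
\label{cor:test}
For the ISI stream of the network of Corollary~\ref{cor:rational}, for every test and every nonempty open interval of intensities, there is a $\lambda$ in the interval at which the probability of a correct answer does not tend to $1$.
\end{corollary}

\noindent\emph{Proof.}
The vector $(t_0,\ldots,t_n)$ takes countably many values. By Lemmas~\ref{lem:letters} and \ref{lem:network}, the stationary probability of each value is continuous in $\lambda$. By Scheff\'e's lemma, $\lambda\mapsto E_\lambda\varphi_n$ is continuous. If the test were consistent on the whole interval, these functions would converge there pointwise to the indicator of the rationals. By Baire's theorem, a pointwise limit of continuous functions on an interval has a point of continuity, and this indicator has none.
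\qed

\subsection{Prescribed sets of intensities}

A set $S$ of positive rationals belongs to the class $\Sigma^0_2$ if there is a decidable relation $D$ such that
\[
r\in S\quad\Longleftrightarrow\quad\exists i\ \forall j\ D(r,i,j).
\]
There are $\Sigma^0_2$-complete sets of positive integers, for instance the set of codes of programs that halt on only finitely many inputs. Such a set cannot be decided even with an oracle for the halting problem \cite{Soare}.

\begin{corollary}
\label{cor:sigma}
For every $\Sigma^0_2$ set $S$ of positive rationals there is a network whose ISI stream is Markovian if and only if $\lambda\in S$.

In particular, there is one network for which it is $\Sigma^0_2$-complete to decide, given an integer $\lambda$, whether the stream is Markovian. For this network, no computable function of $\lambda$ bounds the order at all integers $\lambda$ where it is finite.
\end{corollary}

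\noindent\emph{Proof.}
Let $i_n(r)$ be the least $i\le n$ such that $D(r,i,j)$ holds for all $j\le n$, and let $i_n(r)=n+1$ if there is none. This computable sequence is nondecreasing in $n$, and it is eventually constant if and only if $r\in S$. Let $Q_n(\lambda)$ be the product of $f_k\lambda-e_k$ over those $k\le n$ for which $i_{n+1}(r_k)=i_n(r_k)$, the empty product being $1$. Then $Q_n(\lambda)=0$ for all large $n$ if and only if $\lambda\in S$.

Now let $S$ be a $\Sigma^0_2$-complete set of positive integers. Suppose that a computable function $B(\lambda)$ bounded the order on $S$. By (\ref{order}), $\lambda\in S$ would be equivalent to $Q_n(\lambda)=0$ for all $n\ge B(\lambda)$. A halting oracle decides this condition, which is a contradiction.
\qed

\subsection{Behavior that does not depend on the intensity}

Undecidability does not require any tuning of $\lambda$.

\begin{corollary}
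\label{cor:halting}
From a Turing machine $M$, started on the empty tape, one can construct two networks such that, for every $\lambda>0$:
\begin{itemize}
\item[(i)] the ISI stream of the first is renewal if $M$ never halts, and non-Markovian if $M$ halts;
\item[(ii)] the ISI stream of the second is non-Markovian if $M$ never halts; if $M$ halts, its order is finite and at least the running time of $M$.
\end{itemize}
\end{corollary}

\noindent\emph{Proof.}
For (i), let $Q_n=1$ if $M$ halts within $n$ steps, and $Q_n=0$ otherwise. For (ii), use $1-Q_n$.
\qed

\medskip
Let $M$ search for a contradiction in ZFC set theory, and suppose that ZFC is consistent. Then the first network is renewal and the second is non-Markovian. Our proofs can be carried out in ZFC, so each of these two statements implies the consistency of ZFC within ZFC. By G\"odel's second incompleteness theorem, neither is provable there, although both networks are completely specified.

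\section{Conclusions and discussion}
\label{sec:disc}

The suspicion expressed in \cite{KV}, that non-Markovian behavior cannot be established experimentally, is correct already for one known network with an unknown input intensity. For that network, being non-Markovian is the same thing as the irrationality of $\lambda$. Deduction from the mechanism succeeds for a single neuron \cite{VK,KV,V15,V18}, but it cannot be extended to an effective criterion for all finite networks.

These obstacles do not come from slow forgetting. In our ISI streams every even multiple of $L$ erases all memory, and by (\ref{tail}) such intervals have stationary frequency at least $1/4$. The number of impulses in the network is bounded, too. Each stored impulse can, however, be compared with arbitrarily many later ones, and the resulting correlations are rich enough to encode any computation.

The results have limits. The networks are designed for the purpose, noise enters through only three neurons, and the construction uses exact integer delays. The ISIs are lattice-valued, so they have no densities, unlike those in \cite{KV}. The biases $\alpha_k$ are very small, and the theorem concerns the exact Markov property, not the quality of Markov approximations. We have not determined whether the problem stays undecidable when the delays are perturbed or when every neuron receives its own noise.

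\appendix

\section{Proof of Lemma \ref{lem:network}}
\label{app}

The network consists of a clock, a source of draws, a finite controller and the registers. The period $L$ is fixed at the end of the construction.

\subsection*{Wires and the clock}

A \emph{wire} is a chain of relays joined by lines of unit delay; its last line may be inhibitory. It reproduces any spike train whose intervals are at least $1$, shifted by a prescribed positive integer. Its initial content affects its output for a bounded time only. Connections below are wires unless a line is specified.

A Poisson-driven relay $S_0$ has two outgoing excitatory lines of delay $L$. One returns to $S_0$, and the other leads to a relay called the \emph{clock}. Once the first line holds an impulse, each delivery makes $S_0$ fire and refill it. So $S_0$ fires at times $\theta+kL$, for some $\theta$ and all $k\ge0$, and also at the Poisson times.

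Almost surely some interval $(\theta+kL,\theta+(k+1)L]$ contains no Poisson impulse. The second line is then empty at the end of this interval, and it accepts the periodic spike. From then on it becomes empty exactly when the next periodic spike occurs. Thus, after a finite time, the clock is \emph{locked}: it fires once every $L$ time units.

We condition on the Poisson input of $S_0$, so that the clock is deterministic. The interval between two clock spikes is a \emph{cycle}, and times are counted from the start of the cycle. Wires deliver excitatory or inhibitory \emph{clock impulses} at any desired positive integer times of each cycle.

\subsection*{The draws}

Two more Poisson-driven relays feed lines of delays $\Delta=4$ and $\Delta=8$, each ending on a relay. Call the spike trains of these last relays \emph{stream 1} and \emph{stream 2}. They are independent renewal processes, whose intervals equal $\Delta$ plus an exponential time of rate $\lambda$. If a stream has been silent for 8 time units, then its next spike comes after an exponential time, and its future is independent of its past.

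The interval $(0,27)$ of a cycle is its \emph{block}. A cycle is \emph{good} if the spikes in the block form exactly one of the following patterns:
\begin{itemize}
\item $b=1$: stream 1 has one spike in each of $(8,9)$, $(13,14)$, $(18,19)$, and stream 2 has none;
\item $b=0$: each stream has a single spike, lying in $(8,9)$.
\end{itemize}
In both cases let $8+u$ be the time of the first spike of stream 1.

Condition on any past up to time $8$ in which both streams are silent on $(0,8)$. Consider $k$ times in $(8,19)$ that are more than $\Delta$ apart. The probability density for a stream to have exactly these spikes in $(8,27)$ is $\lambda^k\rme^{-\lambda(19-k\Delta)}$. The two patterns therefore have the constant densities
\[
\lambda^3\rme^{-7\lambda}\cdot\rme^{-19\lambda}=\lambda^3\rme^{-26\lambda},
\qquad
\lambda\rme^{-15\lambda}\cdot\lambda\rme^{-11\lambda}=\lambda^2\rme^{-26\lambda}.
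\]
The other spike times range over unit intervals. So the conditional probability of a good cycle with the pattern $b$ and with $u\in\rmd u$ is $\lambda^{2+b}\rme^{-26\lambda}\,\rmd u$.

At the end of a good block both streams have been silent for at least 8 time units, so they start afresh. Let $G$ be the number of cycles from one good cycle to the next, and attach to it the pair $(u,b)$ of the latter. It follows that the successive triples $(G,u,b)$ are independent and identically distributed, that $(u,b)$ is a draw in the sense of (\ref{draw}), and that $G$ is independent of $(u,b)$. Also $P(G=1)>0$. Finally, $G$ is almost surely finite: whatever happened before a cycle starts, both streams are silent on $(0,8)$ with probability at least $\rme^{-16\lambda}$.

\subsection*{The controller}

Every gate has an integer \emph{start time} $T\ge2$ in the cycle, and it is reset by inhibitory clock impulses at $T-1$ and $T+3$.

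Suppose that the only excitatory inputs of a gate are clock impulses at $T$ and $T+w$, where $w\in\{1,2\}$. By G1--G3, it can fire only at $T+w$, and it does so if and only if no inhibitory impulse arrives in $(T,T+w]$. We use this in two ways.
\begin{itemize}
\item With $w=1$ and a delayed copy of a stream as the inhibitory input, the gate reports whether that stream was silent in a given unit interval of the block. We include such a \emph{detector} for both streams and all 27 intervals. A unit interval contains at most one spike of each stream, and spikes at integer times of a cycle have probability zero. So the detectors determine whether the cycle is good and, if it is, the value of $b$.
\item With $w=2$ and inhibitory inputs timed to arrive at $T+1$, the gate computes the NOR of these inputs.
\end{itemize}

NOR gates, each scheduled after those whose outputs it uses, compute any Boolean function. Wires that carry some of the outputs into the next cycle supply a finite memory. In this way we can realize any finite controller that makes one transition per cycle. Its inputs are the detectors and the comparison bits described below. Its outputs are the spike of the output neuron and, for each register, two complementary signals, ``write'' and ``keep''. Memory patterns that encode no state are treated as one fixed state.

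\subsection*{The registers}

Choose an integer $T_*$ later than all firing times of the controller, and put $L=T_*+10$. The controller's circuit does not depend on $L$, so this choice is not circular.

A register consists of two gates $W$ and $K$ with start time $T_*$, and a relay $X$ fed by both through lines of unit delay. It \emph{holds} $r\in(0,1)$ if $X$ fires at time $T_*+1+r$. The signal ``write'' excites $W$ at time $T_*$, and ``keep'' excites $K$ at time $T_*$. Each of the two gates also has one excitatory \emph{data} input:
\begin{itemize}
\item $W$ receives stream 1, delayed so that a spike at $8+u$ arrives at $T_*+u$;
\item $K$ receives the spikes of $X$ with total delay $L-1$, through a wire followed by one line of delay $4$.
\end{itemize}

In both cases the data impulses are at least 4 time units apart. By G3, neither gate fires between the reset at $T_*+3$ and the next reset. The interval $[T_*-1,T_*+3)$ contains at most one data impulse. Hence a gate fires only in a cycle in which it receives its signal, at most once, and within $[T_*,T_*+3)$. If it receives the signal, and a data impulse at $T_*+r$ with $0<r<1$, then by G2 it fires at $T_*+r$. Therefore ``write'' in a good cycle makes the register hold $u$, whatever it contained before, and ``keep'' preserves the value held.

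Each register also has a \emph{comparator}. This is a gate scheduled before the controller, with a start time $T>8$. It receives:
\begin{itemize}
\item the spike of $X$ from the preceding cycle, as an excitatory impulse at $T+r$;
\item stream 1 as an inhibitory input, with a spike at $8+u$ arriving at $T+u$;
\item an excitatory clock impulse at $T+2$.
\end{itemize}
In a good cycle no other spike of stream 1 reaches it in $[T-1,T+3)$. If $u<r$, the impulse from the register comes after the inhibition, and the gate fires at $T+2$ by G2. If $u>r$, that impulse is erased, and the gate does not fire, by G3. We pass the result through a one-input NOR gate. The controller thus receives a well-defined bit even if the register does not yet hold a value.

\subsection*{The output}

The controller runs the following program. It keeps track of the parity of the number of cycles since the last output spike. After an output spike, it gives the draws of the next $J$ good cycles to $\mathcal A$, which makes one move and produces a letter $z$. The controller then waits for the first later good cycle whose distance from the last output spike has parity $z$, and fires the output neuron in that cycle. In cycles that are not good, and during the wait, it leaves the state of $\mathcal A$ unchanged and keeps all registers.

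Let $G_1,G_2,\ldots$ be independent copies of $G$. Let $\mu_z$ be the law of $G_1+\dots+G_N$, where $N$ is the first index greater than $J$ at which this sum has parity $z$. Since $P(G=1)>0$, the index $N$ is almost surely finite. Each point mass of $\mu_z$ is the probability of a fixed event for two Poisson processes on a bounded time interval, so it is continuous in $\lambda$.

Now take any initial state. Within a bounded time after the clock locks, the following become true in turn:
\begin{itemize}
\item the clock impulses and the copies of the streams arrive as scheduled;
\item the detectors and NOR gates fire only at their scheduled times, and the controller follows its program;
\item the gates $W$ and $K$ and the comparators behave as described above.
\end{itemize}
For the last point, note that the line of delay $4$ spaces the data impulses of $K$ whatever the loop contained initially. From then on, the streams affect the controller and the registers only through the blocks, and a register gives correct comparisons as soon as it has been written.

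Every move and every wait ends almost surely, so the output fires infinitely often. The coins are fair, because the spare register is written before it is used. In each complete move the letter is such a coin, except in at most one move per trial. Hence a letter $0$ almost surely appears. Let $t_{n_0}$ be the ISI that begins with the output spike following this letter. At that spike $\mathcal A$ starts a new trial, which does not use the old contents of the registers.

At this and every later output spike, the future triples $(G,u,b)$ are independent of all that the controller has received, and in particular of $n_0$. The next letter $z$ is determined by the state and registers of $\mathcal A$ and the next $J$ draws. Given $z$, the next ISI is determined by the gaps $G$ alone, which are independent of the draws, and after division by $L$ it has law $\mu_z$. By induction, $\mathcal A$ receives independent draws, and given its letters the numbers $t_{n_0+i}/L$ are independent with laws $\mu_{z_i}$. This description does not involve the input of $S_0$, so the conditioning on it can be removed.
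\qed

\begin{thebibliography}{99}

\bibitem{Lowen} S. B. Lowen, M. C. Teich, Auditory-nerve action potentials form a nonrenewal point process over short as well as long time scales, J. Acoust. Soc. Am. 92 (1992) 803--806.

\bibitem{RatnamNelson} R. Ratnam, M. E. Nelson, Nonrenewal statistics of electrosensory afferent spike trains: implications for the detection of weak sensory signals, J. Neurosci. 20 (2000) 6672--6683.

\bibitem{VK} A. K. Vidybida, K. G. Kravchuk, Delayed feedback makes neuronal firing statistics non-Markovian, Ukrainian Math. J. 64 (12) (2012).

\bibitem{KV} K. G. Kravchuk, A. K. Vidybida, Firing statistics of inhibitory neuron with delayed feedback. II. Non-Markovian behavior, arXiv:1210.3229 (2012).

\bibitem{V15} A. K. Vidybida, Activity of any neuron with delayed feedback stimulated with Poisson stream is non-Markov, arXiv:1503.03312 (2015).

\bibitem{V18} A. K. Vidybida, Fast Cl-type inhibitory neuron with delayed feedback has non-Markov output statistics, J. Phys. Stud. 22 (2018) 4801.

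\bibitem{MW} G. Morvai, B. Weiss, On classifying processes, Bernoulli 11 (2005) 523--532. See also D. H. Bailey, Sequential schemes for classifying and predicting ergodic processes, Ph.D. thesis, Stanford University, 1976.

\bibitem{Cover} T. M. Cover, On determining the irrationality of the mean of a random variable, Ann. Statist. 1 (1973) 862--871.

\bibitem{DP} A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Ann. Statist. 22 (1994) 106--117.

\bibitem{GL} L. Gurvits, J. Ledoux, Markov property for a function of a Markov chain: a linear algebra approach, Linear Algebra Appl. 404 (2005) 85--117.

\bibitem{BK} B. Baeumer, C. Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766 (2026).

\bibitem{Maass} W. Maass, Lower bounds for the computational power of networks of spiking neurons, Neural Comput. 8 (1996) 1--40.

\bibitem{Akshay} S. Akshay, P. Bouyer, S. N. Krishna, L. Manasa, A. Trivedi, Stochastic timed games revisited, arXiv:1607.05671 (2016).

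\bibitem{AD} R. Alur, D. L. Dill, A theory of timed automata, Theoret. Comput. Sci. 126 (1994) 183--235.

\bibitem{Turakainen} P. Turakainen, Generalized automata and stochastic languages, Proc. Amer. Math. Soc. 21 (1969) 303--309.

\bibitem{vN} J. von Neumann, Various techniques used in connection with random digits, Nat. Bur. Standards Appl. Math. Ser. 12 (1951) 36--38.

\bibitem{Minsky} M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{Soare} R. I. Soare, Recursively Enumerable Sets and Degrees, Springer, 1987.

\end{thebibliography}

\end{document}
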